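# Learning from Pairs of the Wrong Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $\rho$-Noise Sensitivity model of Bshouty, Mossel, O'Donnell and Servedio, a Boolean function is observed on $\rho$-correlated pairs of inputs. We determine when these can be replaced by pairs whose correlations come from a compact set $Z\subset[0,1)$ not containing $\rho$. If we count examples in decision problems, or statistical queries in learning, the cost is polynomial exactly when $Z$ has positive logarithmic capacity. For decision problems with a fixed positive rate of label noise, the optimal exponent is $1/\omega$, where $\omega$ is the probability that planar Brownian motion started at $\rho$ hits $Z$ before the unit circle.

In particular, distinct constant correlations in $(0,1)$ give incomparable models of statistical query learning. If non-uniformly secure one-way functions exist, the models are also incomparable for polynomial time learning to error $1/n$, with targets that are not required to have small circuits.

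# 1 Introduction

## 1.1 Motivation

Bshouty, Mossel, O'Donnell and Servedio [3] proved that DNF formulas can be learned efficiently from a random walk on the hypercube. They then showed that much less than a walk is needed. Labelled pairs with any one constant correlation $\rho\in(0,1)$ suffice, because such pairs allow the learner to estimate weighted Fourier sums such as $\sum_S\rho^{|S|}\hat f(S)^2$.

This gives a continuum of learning models, each of which can be simulated by the walk [3, Proposition 10]. Can the simulation be improved, so that it starts from pairs of some other correlation? If so, there might be a single weakest model of this kind. Bshouty et al. suggested instead that different values of $\rho$ may give incomparable models [3, Section 7.1], and that pairs do not simulate the walk [3, Section 1.2].

There is reason to doubt the first suggestion. For constant $\rho,\sigma\in(0,1)$, the weights $\rho^{|S|}$ and $\sigma^{|S|}$ are polynomially related, and indeed the algorithm of [3] works for every constant. We show that any two correlations can nevertheless be separated. On the other hand, an arbitrarily short interval of correlations can stand in for any other correlation, as far as information is concerned. We find the exact boundary between these two behaviors.

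## 1.2 Our results: the price of changing the correlation

Throughout the paper we fix $\rho\in(0,1)$ and a nonempty compact set $Z\subset[0,1)$ with $\rho\notin Z$. An algorithm working *from $Z$* may request a labelled pair of any correlation in $Z$, adaptively.

View $\rho$ and $Z$ as lying in the complex plane, and let
$$\omega=\Pr[\text{Brownian motion started at }\rho\text{ hits }Z\text{ before the unit circle}].$$
Then $\omega>0$ if and only if $Z$ has positive logarithmic capacity. This holds for intervals and for scaled middle-thirds Cantor sets, and fails for countable sets. We put $1/0=\infty$.

Let $e(\rho,Z)$ be the infimum of the numbers $e$ with the following property: every decision problem about an unknown Boolean function that can be solved with $N$ examples of correlation $\rho$ can be solved with $O(N^e)$ examples from $Z$. The implied constant may not depend on the problem or the number of variables. Computation is not counted.

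**Theorem 1** *We have $1/\omega\le e(\rho,Z)\le2/\omega$. If the labels in both models have random classification noise of a fixed rate $\delta\in(0,\frac12)$, then the exponent is exactly $1/\omega$.*

The lower bound is attained by the simplest of the sums estimated in [3, Theorem 11].

**Theorem 2** *If $\omega>0$, the number of examples from $Z$ needed to estimate $\sum_S\rho^{|S|}\hat f(S)^2$ within $\pm\gamma$, in the worst case over $n$ and Boolean $f$, is $\gamma^{-2/\omega+o(1)}$. If $\omega=0$, it grows faster than every polynomial in $1/\gamma$.*

The same boundary governs learning by statistical queries, which is how the algorithm of [3] uses its examples.

**Theorem 3** *Count only queries and their tolerance, and not computation.*

*(a) If $\omega>0$, every statistical query of tolerance $\tau\le1$ at correlation $\rho$ can be answered by three queries from $Z$ of tolerance $(\tau/4)^{2/\omega}$.*

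*(b) If $\omega=0$, there is a concept class whose members are identified exactly by at most $n$ queries of tolerance $\Omega(n^{-5})$ at correlation $\rho$, but which cannot be weakly learned from $Z$. Specifically, finding $h$ with $\mathbf E[fh]\ge\tau$ using $q$ queries of tolerance $\tau$ requires $(q+1)/\tau^2$ to be superpolynomial in $n$. If $Z$ is a single point, the lower bound is $n^{\Omega(\log n)}$.*

These three theorems are unconditional, and their upper bounds are passive: the correlation of each pair is drawn from one fixed distribution on $Z$. A standard assumption extends the separation to all efficient learners.

**Theorem 4** *Suppose there are one-way functions secure against polynomial size circuits. There is a class $\mathcal C_\rho$, independent of $Z$, which is learnable to error $1/n$ in time $\mathrm{poly}(n)$ at correlation $\rho$ and has the following properties.*

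- *If $\omega>0$, it is learnable from $Z$ to error $1/n$ in non-uniform time $\mathrm{poly}(n)$.*
- *If $\omega=0$, every $\mathrm{poly}(n)$ time learner from $Z$ has expected error at least $\frac12-\frac1n$ on some target, for all large $n$.*

**Corollary 5** *Any two distinct constants in $(0,1)$ give incomparable Noise Sensitivity models, both in the sense of Theorem 3(b) and, under its assumption, in the sense of Theorem 4. Under the same assumption, there is a class that is learnable to error $O(1/n)$ in time $\mathrm{poly}(n)$ from a random walk, but not to error $1/3$ from any one constant correlation.*

We do not claim that the targets in these classes have polynomial size circuits. Each is within distance $1/n$ of such a circuit, and that circuit is what the efficient learner outputs.

## 1.3 Previous Work

The closest work is that of Roch [17]. He proved that parities cannot be learned by statistical queries at any constant correlation, although they are easy to learn from pairs at distance one. This does not distinguish one constant from another, and it does not apply to general algorithms. Jackson and Wimmer [8] learned thresholds of parities from random walks in quasi-polynomial time. One-way functions were used to separate query models from passive models in [3, 1], and Theorem 4 borrows their idea of storing a pseudorandom function's key in the target. We know of no earlier published separation of two constant correlations, or general simulation between them.

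Our analytic tool is the classical two-constants theorem [16], which controls the stability of analytic continuation [18]. The upper bound of Theorem 2 is essentially an instance of that theory. Complex analysis and duality give sharp rates for population recovery and related problems [4, 13, 14], and Lemma 7 is a duality argument in the tradition of [5, 14].

Two further things are needed here. The simulation must handle arbitrary tests and queries, whose values need not extend to bounded functions on the disc. The lower bound must construct Boolean functions that fool an observer who sees the inputs as well as the labels.

For the simulation we use a conditioning step modelled on the pinning and correlation rounding lemmas [10, 15]. For the lower bound we take signs of Gaussian fields whose covariance is a power series in the inner product, as in Krivine's rounding [9]. We compare transcripts by Patarin's method [12], and count queries by the near-orthogonality argument of [2].

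# 2 Preliminaries

Boolean functions map $\{+1,-1\}^n$ to $\{+1,-1\}$. Algorithms are required to succeed with probability $2/3$.

## 2.1 Learning models

A *$\sigma$-pair* $(x,y)$ consists of a uniform string $x$ and a copy $y$ in which each bit is independently flipped with probability $(1-\sigma)/2$. An *example* is $\langle x,f(x),y,f(y)\rangle$. Classification noise of rate $\delta$ flips each label independently with probability $\delta$.

We write $\mathbf E_\sigma$ for expectation over a $\sigma$-pair, and $\|D\|_\sigma^2=\mathbf E_\sigma[D(x,y)^2]$. When the subscript is a distribution $\mu$ on $Z$, we first draw $\sigma$ from $\mu$.

A *decision problem* consists of two disjoint sets of Boolean functions. The target lies in one of them, and the algorithm must say which.

A *statistical query* from $Z$ consists of a function $\phi(x,y,b,b')\in[-1,1]$ and a distribution $\mu$ on $Z$. The answer is any number within the tolerance of $\mathbf E_\mu[\phi(x,y,f(x),f(y))]$. As in [17], we expand
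$$\phi=\phi_0+\phi_1b+\phi_2b'+\phi_3bb',\tag{1}$$
where the $\phi_i$ depend only on $(x,y)$. By Parseval's identity, $\sum_i\phi_i^2\le1$ pointwise.

In Theorem 4 a learner from $Z$ may be non-uniform. It may name correlations in any encoding from which a polynomial size circuit can compute their first $n$ bits. Its hypothesis must be evaluable in polynomial time.

## 2.2 Noise stability

For Boolean $f$ and complex $z$, let $\mathrm{Stab}_z(f)=\sum_Sz^{|S|}\hat f(S)^2$. This polynomial has modulus at most 1 on the closed unit disc. For $\sigma\in[0,1]$ we have $\mathrm{Stab}_\sigma(f)=\mathbf E_\sigma[f(x)f(y)]$, the quantity called $\mathcal T_\sigma^{(\emptyset)}(f)$ in [3].

The *overlap* of $x,y\in\{+1,-1\}^d$ is $t(x,y)=\frac1d\sum_ix_iy_i$. For a $\sigma$-pair, Hoeffding's inequality gives
$$\Pr[|t(x,y)-\sigma|>\eta]\le2e^{-\eta^2d/2}.\tag{2}$$
With $\sigma=0$, this also applies to a fixed point and a uniform point.

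## 2.3 Potential theory

When $\omega>0$, let $\nu$ be the law of the first point of $Z$ hit by the Brownian motion, given that it hits $Z$ before the circle. Note that $\omega<1$, since the path can reach the circle inside a thin vertical strip. We use three standard facts; see [11, Chapter 8] and [16, Chapter 4].

- *Kakutani's theorem.* We have $\omega>0$ exactly when $Z$ has positive logarithmic capacity, that is, when some probability measure $\mu$ on $Z$ has $\iint\log\frac1{|z-w|}\,d\mu(z)\,d\mu(w)<\infty$.
- *The two-constants inequality.* If $\omega>0$ and $g$ is a polynomial with $|g|\le1$ on the unit disc, then $\log|g(\rho)|\le\omega\int\log|g|\,d\nu$. This is optional stopping for the subharmonic function $\log|g|$.
- *Equilibrium measures.* Let $G(z,w)=\log|(1-\bar wz)/(z-w)|$, and let $K$ be a compact subset of the open unit disc with nonempty interior. There is a finite measure $\mu$ on $K$ such that, for every $z$ in the disc, $\int G(z,w)\,d\mu(w)$ is the probability that Brownian motion from $z$ visits $K$ at a positive time before reaching the circle.

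# 3 Simulation via analytic continuation

In this section we assume $\omega>0$ and prove the upper bounds of Theorems 1–3.

A query can be concentrated on overlaps very close to $\rho$, so its value cannot simply be extrapolated from its values on $Z$. We instead extrapolate the squared norm of the signal that the query detects. Let $\mathcal D$ be the set of kernels
$$D(x,y)=\sum_fc_ff(x)f(y),\qquad\sum_f|c_f|\le1,$$
where $f$ ranges over Boolean functions and the $c_f$ are real. This set is compact, convex and closed under negation.

**Lemma 6** *Every $D\in\mathcal D$ satisfies $\|D\|_\rho\le\|D\|_\nu^{\,\omega}$.*

**Proof:** Put $g(z)=\sum_{f,f'}c_fc_{f'}\mathrm{Stab}_z(ff')$. Each product $ff'$ is Boolean, so $|g|\le1$ on the unit disc. For $\sigma\in[0,1]$ we have $g(\sigma)=\|D\|_\sigma^2$. The two-constants inequality and Jensen's inequality give
$$\log g(\rho)\le\omega\int\log g\,d\nu\le\omega\log\int g\,d\nu.\qquad\square$$

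The bound does not depend on $n$. Its dual form converts queries.

**Lemma 7** *Let $K(x,y)\in[-1,1]$ and $\gamma\in(0,1)$. There is a function $K'$ such that*
$$\big|\mathbf E_\rho[K(x,y)f(x)f(y)]-\mathbf E_\nu[K'(x,y)f(x)f(y)]\big|\le\gamma$$
*for every Boolean $f$. We can require either (i) $\|K'\|_\nu\le\gamma^{1-1/\omega}$, or (ii) $\|K'\|_\infty\le\gamma^{1-2/\omega}$.*

**Proof:** For $v\ge0$ and $0<r\le1$ we have $v^r\le\gamma+\gamma^{1-1/r}v$, as one sees by separating the cases $v\le\gamma^{1/r}$ and $v>\gamma^{1/r}$. Let $R=\gamma^{1-1/\omega}$. By Cauchy–Schwarz and Lemma 6, every $D\in\mathcal D$ has $\mathbf E_\rho[KD]\le\gamma+R\|D\|_\nu$. Hence
$$\max_{D\in\mathcal D}\ \min_{\|K'\|_\nu\le R}\big(\mathbf E_\rho[KD]-\mathbf E_\nu[K'D]\big)\le\gamma.$$
By the minimax theorem a single $K'$ works for all $D$. Taking $D=\pm f(x)f(y)$ proves (i).

For (ii), since $|D|\le1$, Lemma 6 gives
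$$\|D\|_\rho\le(\mathbf E_\nu|D|)^{\omega/2}\le\gamma+\gamma^{1-2/\omega}\,\mathbf E_\nu|D|.$$
Now repeat the argument with the ball in the supremum norm. $\square$

**Proof of the upper bound in Theorem 2:** Apply (i) with $K=1$. By Chebyshev's inequality, the average of $K'(x,y)f(x)f(y)$ over $O(\|K'\|_\nu^2/\gamma^2+1)=O(\gamma^{-2/\omega})$ examples is within $2\gamma$ of $\mathrm{Stab}_\rho(f)$ with probability at least $2/3$. Rescale $\gamma$. $\square$

**Proof of Theorem 3(a):** Put $\gamma=\tau/4$ and use (1). The term $\phi_0$ needs no query. The next term has expectation $\mathbf E[\psi(x)f(x)]$, where $\psi(x)=\mathbf E_\rho[\phi_1\mid x]$, so it can be estimated within $\gamma$ at any correlation. The term $\phi_2b'$ is symmetric.

For the last term apply (ii) to $K=\phi_3$. Query $\gamma^{2/\omega-1}K'bb'$ under $\nu$ with tolerance $\gamma^{2/\omega}$, and rescale the answer. This term has error at most $2\gamma$, so the total error is at most $\tau$. $\square$

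A general test may combine many examples in an arbitrary way. To handle it, we first compare the information in single examples. Fix a prior on $f$ and a bit $\theta=\theta(f)\in\{0,1\}$. For an observation $W$, put $J(W)=\mathrm{Var}(\mathbf E[\theta\mid W])$.

**Lemma 8** *Let $V$ be an example of correlation $\rho$, and let $U$ be an example drawn under $\nu$. For every prior, $J(V)\le3J(U)^{\omega/2}$. With classification noise of rate $\delta\in(0,\frac12)$, we have $J(V)\le2\delta^{-2}J(U)^\omega$.*

**Proof:** Let $c=1-2\delta$, with $\delta=0$ in the noiseless case. Put $\theta_0=\theta-\mathbf E\theta$, and define
$$m(x)=\mathbf E[\theta_0f(x)],\qquad D(x,y)=c^2\,\mathbf E[\theta_0f(x)f(y)].$$
Then $D\in\mathcal D$. Given $(x,y)$, let $\pi(b,b')$ be the probability of seeing the labels $(b,b')$, and let
$$L(b,b')=\mathbf E\big[\theta_0\mathbf 1\{\text{the labels are }(b,b')\}\big]=\tfrac14\big(cb\,m(x)+cb'm(y)+bb'D(x,y)\big).$$
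The value of $J$ for an example is $\mathbf E_{x,y}\sum_{b,b'}L^2/\pi$, where terms with $\pi=0$ are zero. Define
$$Q_\rho=\mathbf E_\rho\sum_{b,b'}L^2=\tfrac12c^2\,\mathbf E[m(x)^2]+\tfrac14\|D\|_\rho^2,$$
and define $Q_\nu\le1$ in the same way. The first summand is the same in both. By Lemma 6,
$$Q_\rho\le Q_\nu+\tfrac14(4Q_\nu)^\omega\le2Q_\nu^\omega.$$

Since $\pi\le1$, we have $J(U)\ge Q_\nu$. Since $|L|\le\pi$, we have $J(V)\le\mathbf E_\rho\sum|L|\le2\sqrt{Q_\rho}$. These give the first assertion. With noise we have $\pi\ge\delta^2$, so $J(V)\le Q_\rho/\delta^2$, which gives the second. $\square$

**Proof of the upper bounds in Theorem 1:** Write the relevant bound of Lemma 8 as $J(V)\le CJ(U)^r$. After increasing $N$ by a constant factor, we may assume that the given test has error at most $1/10$.

Fix a prior on the functions allowed by the problem, and let $\theta$ be the correct answer. Given $f$, draw independent examples $V_1,\dots,V_N$ of correlation $\rho$ and $U_1,\dots,U_T$ under $\nu$. Put
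$$M_{i,k}=\mathbf E[\theta\mid U_1,\dots,U_i,V_1,\dots,V_k].$$
This is a $[0,1]$-valued martingale in each index. Applying Lemma 8 to the posterior, and then Jensen's inequality, gives
$$\mathbf E(M_{i,k+1}-M_{i,k})^2\le C\big(\mathbf E(M_{i+1,k}-M_{i,k})^2\big)^r.$$
For fixed $k$, the expectations on the right sum over $i$ to at most 1. By concavity, the left side therefore averages to at most $CT^{-r}$ over $0\le i<T$. Summing over $k$ and using orthogonality of martingale increments, we find an $i$ with
$$\mathbf E(M_{i,N}-M_{i,0})^2\le CNT^{-r}.$$

Take $T=\lceil(100CN)^{1/r}\rceil$, so that $\mathbf E|M_{i,N}-M_{i,0}|\le1/10$. The optimal error from observations with posterior mean $M$ is $\mathbf E\min(M,1-M)$. This is at most $1/10$ for $M_{i,N}$, and hence at most $1/5$ for $M_{i,0}$.

So for every prior, some test using only $U_1,\dots,U_T$ has error at most $1/5$. There are finitely many targets and deterministic tests. The minimax theorem therefore gives one randomized test with error at most $1/5$ on every target. $\square$

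# 4 Hiding noise stability via Gaussian fields

We now build two random Boolean functions whose stabilities differ at $\rho$, but which look alike from $Z$. Let $Z_\eta$ be the set of real numbers within distance $\eta$ of $Z$. The starting point is that the two-constants inequality is nearly attained. The following form of this classical fact is proved in Appendix A.

**Lemma 9** *Let $1<a<1/\omega$. There are $\lambda\in(0,1)$ and a real power series $P$, whose coefficients have absolute sum at most 1, such that $P(0)=0$, $P\ge0$ on $[-1,1]$, and for all sufficiently small $\eta>0$,*
$$P\ge\lambda\ \text{ on }[\rho-\eta,\rho+\eta],\qquad P\le\lambda^a\ \text{ on }Z_\eta.$$

## 4.1 The construction

Let $j\ge1$, and let $B(t)=\sum_{k\ge j}B_kt^k$ be a real power series with $\sum|B_k|\le1/4$ and $B\ge0$ on $[-1,1]$. Let $\eta>0$ satisfy $\eta+\max(Z\cup\{\rho\})<1$, and suppose that
$$B\ge\alpha>0\ \text{ on }[\rho-\eta,\rho+\eta],\qquad B\le\beta\ \text{ on }Z_\eta.$$
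We work in dimension $d$ and put $\zeta=\eta^j+e^{-\eta^2d/2}$.

The two series $q_\pm(t)=\sum_k(|B_k|\pm B_k)t^k$ have nonnegative coefficients, and $|q_\pm(t)|\le|t|^j/2$ on $[-1,1]$. The overlap is a positive semidefinite kernel, so $q_\pm(t(x,y))$ is one too, by the Schur product theorem. Adding $1-q_\pm(1)$ to the diagonal gives the covariance of a centered Gaussian field on $\{+1,-1\}^d$ with unit variances. Let $\Pi_\pm$ be the law of the sign of this field.

For $F\sim\Pi_\pm$ and $x\ne y$ with overlap $t$, the bits $F(x),F(y)$ are unbiased. By Sheppard's formula their correlation is $\kappa_\pm(t)=\frac2\pi\arcsin q_\pm(t)$. Since $|q_\pm|\le1/2$ and $q_+-q_-=2B$, we have
$$|\kappa_\pm|\le\tfrac13,\qquad\tfrac4\pi B\le\kappa_+-\kappa_-\le2B.\tag{3}$$

Because $B$ vanishes to high order at zero, the labels of unrelated pairs are almost independent.

**Lemma 10** *Fix pairs $(x_k,y_k)$ for $1\le k\le N$, with $x_k\ne y_k$. Suppose that points from different pairs have overlap at most $\eta$ in absolute value. For $F\sim\Pi_\pm$ and any signs $b_k,b_k'$,*
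$$\Pr[F(x_k)=b_k,\ F(y_k)=b_k'\text{ for all }k]\ \ge\ (1-4N^2\eta^j)\prod_k\frac{1+b_kb_k'\kappa_\pm(t(x_k,y_k))}4.$$

**Proof:** Put $\epsilon=2N\eta^j$. We may assume $\epsilon<1/2$, as otherwise the bound is trivial. Let $\Sigma$ be the covariance of the $2N$ Gaussian values. Let $\Sigma_0$ be obtained from it by zeroing the entries between different pairs.

We have $\Sigma_0\succeq I/2$, and summing along rows gives $\|\Sigma-\Sigma_0\|\le N\eta^j$. Therefore
$$(1-\epsilon)\Sigma_0\preceq\Sigma\preceq(1+\epsilon)\Sigma_0.$$
Use the left inequality to compare the exponents of Gaussian densities, and the right one to compare determinants. The density with covariance $\Sigma$ is then everywhere at least
$$\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^N\ge1-2N\epsilon$$
times the density with covariance $(1-\epsilon)\Sigma_0$. Integrate over the orthant specified by the signs. Scaling a covariance does not change orthant probabilities, so the lemma follows. $\square$

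## 4.2 What the two oracles see

Let $S_\pm$ be the mean of $\mathrm{Stab}_\rho(F)$ for $F\sim\Pi_\pm$.

**Lemma 11** *If $\zeta\le1/10$, then $S_+-S_-\ge\alpha$. Moreover, for $F\sim\Pi_\pm$,*
$$\Pr[|\mathrm{Stab}_\rho(F)-S_\pm|>\alpha/4]\le512\zeta/\alpha^2.$$

**Proof:** Pairs with $x=y$ contribute equally to both means. Since $B\ge0$, (2) and (3) give $S_+-S_-\ge\frac4\pi\alpha(1-2\zeta)\ge\alpha$.

The variance of $\mathrm{Stab}_\rho(F)$ is the average of $\mathrm{Cov}_F(F(x)F(y),F(x')F(y'))$ over two independent $\rho$-pairs. By (2), these pairs satisfy the hypothesis of Lemma 10 except with probability $12e^{-\eta^2d/2}$. When they do, the joint law of the two label pairs is within total variation distance $16\eta^j$ of the product of their laws, so the covariance is at most $32\eta^j$. Otherwise it is at most 1. The variance is thus at most $32\zeta$, and Chebyshev's inequality finishes the proof. $\square$

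We will need to hide many signs at once. For $s\in\{+,-\}^m$, the *field oracle* first draws independent functions $F_i\sim\Pi_{s_i}$. On each request $\sigma\in Z$, it returns a $\sigma$-pair $(x,y)$ and all $m$ label pairs $(F_i(x),F_i(y))$.

The *blank oracle* returns a $\sigma$-pair with $m$ fresh independent pairs of unbiased labels. Each label pair has correlation $\kappa_+(t)$ if $t=t(x,y)\in Z_\eta$, and correlation 0 otherwise. This oracle does not depend on $s$.

**Lemma 12** *For every $s$ and every adaptive algorithm making $N$ requests, the transcripts under the two oracles are within total variation distance $4mN^2\zeta+2\beta\sqrt{mN}$.*

**Proof:** We may fix the algorithm's coins. Introduce an intermediate oracle which acts like the blank oracle, except that it uses $\kappa_{s_i}$ for the $i$th label pair.

Call a transcript *good* if every pair has overlap in $Z_\eta$, and points from different pairs have overlap at most $\eta$ in absolute value. Given the past, each new point is marginally uniform. So (2) shows that a transcript of the intermediate oracle is bad with probability at most $4N^2e^{-\eta^2d/2}$.

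A transcript determines the requested correlations. Under either the field oracle or the intermediate oracle, its probability is the product of two factors. The first accounts for the positions and is the same for both oracles. The second is the probability of the labels at those fixed positions. By Lemma 10, a good transcript is therefore at least $1-4mN^2\eta^j$ times as likely under the field oracle as under the intermediate one. These two oracles are thus within distance $4mN^2\zeta$.

Now compare the intermediate and blank oracles. By (3), the relative entropy for one label pair, given the positions, is at most
$$\max_{t\in Z_\eta}\frac{(\kappa_+(t)-\kappa_-(t))^2}{1-\kappa_+(t)^2}\le\tfrac92\beta^2,$$
where we bounded relative entropy by $\chi^2$-divergence. The chain rule and Pinsker's inequality bound the remaining distance by $\frac32\beta\sqrt{mN}$. $\square$

**Proof of the lower bounds in Theorems 1 and 2:** Fix $1<a<1/\omega$. Take $P,\lambda$ from Lemma 9, and fix a sufficiently small $\eta\le\lambda^{5a}$. For large $j$, let $B=P^j/4$. The absolute sum of coefficients is submultiplicative, so the construction applies with
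$$\alpha=\lambda^j/4,\qquad\beta=\lambda^{aj}/4.$$
Choose $d=O(j)$ large enough that $\zeta\le2\lambda^{5aj}$.

Consider deciding between $\mathrm{Stab}_\rho(f)\ge S_+-\alpha/4$ and $\mathrm{Stab}_\rho(f)\le S_-+\alpha/4$. The gap is at least $\alpha/2$, so $O(\lambda^{-2j})$ examples of correlation $\rho$ suffice. This remains true with classification noise, which multiplies the expected product of the labels by $(1-2\delta)^2$.

By Lemma 11, a function from $\Pi_\pm$ lies on the corresponding side with probability $1-o(1)$ as $j\to\infty$. Apply Lemma 12 with $m=1$ and $N\le\lambda^{-2aj}/100$. Both transcript laws are within $1/20+o(1)$ of the blank one, so no algorithm using this many examples from $Z$ solves the problem. Classification noise cannot help, since an algorithm could add it itself. The exponent in Theorem 1 is therefore at least $a$.

An estimate within $\gamma<\alpha/4$ solves the same problem. Taking the largest $j$ that satisfies this inequality shows that estimation needs $\Omega(\gamma^{-2a})$ examples. Finally, let $a$ tend to $1/\omega$. $\square$

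# 5 Separating the learning models

## 5.1 The concept class

We store the name of a function in the stabilities of a few small subcubes. Let $\ell=\lceil\log_2(2n^2)\rceil$ and $d=n-\ell$. Write an input as $X=(w,x)$, with an $\ell$-bit address $w$ and a $d$-bit string $x$. Fix $2d$ *special* addresses $w_1,\dots,w_{2d}$. They account for at most a $1/n$ fraction of all inputs.

Let $\{g_u\}$ be a family of efficiently computable Boolean functions on $d$ bits, indexed by $u\in\{+1,-1\}^d$. The class $\mathcal C_\rho[g]$ consists of all functions
$$f(w,x)=\begin{cases}F_k(x)&\text{if }w=w_k,\\ g_u(x)&\text{if }w\text{ is not special},\end{cases}$$
where $F_1,\dots,F_{2d}$ are Boolean and
$$u_i\big(\mathrm{Stab}_\rho(F_{2i-1})-\mathrm{Stab}_\rho(F_{2i})\big)\ge\frac1{8n}\qquad(1\le i\le d).\tag{4}$$

**Proposition 13** *At correlation $\rho$, the string $u$ can be recovered by $d$ efficiently computable statistical queries of tolerance $1/(200n^5)$. Hence $\mathcal C_\rho[g]$ is learnable to error $1/n$ in polynomial time.*

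**Proof:** Both addresses $w,w'$ of a $\rho$-pair equal $w_k$ with probability $((1+\rho)/4)^\ell\ge1/(16n^4)$. By (4), the query
$$\big(\mathbf 1\{w=w'=w_{2i-1}\}-\mathbf 1\{w=w'=w_{2i}\}\big)\,bb'$$
has an expectation of sign $u_i$ and magnitude at least $1/(128n^5)$. These queries can be answered by sampling, and the learner outputs $g_u(x)$. $\square$

**Claim 14** *If $\omega=0$, the parameters of Section 4.1 can be chosen for all large $n$ so that $\alpha\ge1/(4n)$ and $\beta,\zeta\le1/\Lambda$, where $\Lambda=\Lambda(n)\le2^{\sqrt n}$ grows faster than every polynomial. If $Z$ is a single point, we can take $\Lambda=n^{\Omega(\log n)}$.*

**Proof:** For any fixed $a>1$, use Lemma 9 with a small $\eta\le\lambda^a$. Put $B=P^j/4$ with $j=\lfloor\log_{1/\lambda}n\rfloor$. Then $\alpha=\lambda^j/4\ge1/(4n)$, while $\beta,\zeta=O(n^{-a})$. In particular $\beta,\zeta\le n^{-a/2}$ once $n$ exceeds a threshold depending on $a$. Let $a$ tend to infinity sufficiently slowly with $n$.

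For $Z=\{\sigma\}$, use instead $P(t)=t^2(t-\sigma)^2/4$, $\lambda=P(\rho)/2$ and $\eta=n^{-1/3}$, with the same formulas for $B$ and $j$. Again $\alpha\ge1/(4n)$ for large $n$. Now $\beta,\eta^j\le n^{-j/3}$ and $e^{-\eta^2d/2}=e^{-\Omega(n^{1/3})}$. $\square$

When $\omega=0$, we use these parameters to define a *random target*. Choose $u$ uniformly, and then independently choose $F_{2i-1}\sim\Pi_{u_i}$ and $F_{2i}\sim\Pi_{-u_i}$. By Lemma 11, condition (4) fails with probability $O(n^3/\Lambda)$.

An example of this target can be generated from one call to the field oracle, an independent correlated pair of addresses, and two values of $g_u$. Lemma 12, applied for each fixed $u$, allows us to substitute the blank oracle.

## 5.2 Statistical queries

**Proof of Theorem 3(b):** Let $g_u$ be the parity of the variables $x_i$ with $u_i=-1$. We select a large subclass of $\mathcal C_\rho[g]$ whose members are nearly orthogonal at every correlation in $Z$.

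For inputs $X=(w,x)$ and $Y=(w',y)$, put $C(X,Y)=\kappa_+(t(x,y))$ if $w=w'$ is special and $t(x,y)\in Z_\eta$. Put $C(X,Y)=0$ otherwise. A *null example* is a $\sigma$-pair with fresh unbiased labels of correlation $C(X,Y)$.

We claim that, uniformly in $\sigma\in Z$, two examples of one random target are within total variation distance $\xi=O(n/\Lambda)$ of two independent null examples. First substitute the blank oracle, at a cost of $O(n/\Lambda)$. Next, regard the four $d$-bit strings as vectors over $\mathbf F_2$. Each nonempty subset of them sums to zero with probability at most $((1+\max Z)/2)^d$. Outside these exponentially unlikely events the vectors are linearly independent, and a random parity gives them independent uniform labels. This proves the claim.

For a Boolean function $f$, define
$$v_f(X,Y)=\big(f(X),\ f(Y),\ f(X)f(Y)-C(X,Y)\big)\in\mathbf R^3.$$
Its length is at most 2. Write $\langle v,v'\rangle_\sigma=\mathbf E_\sigma[v\cdot v']$.

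Fix $f'$, and consider the statistic $\psi=(b,\,b',\,bb'-C(X,Y))\cdot v_{f'}(X,Y)$ of an example. It is bounded by 4 and has mean zero on a null example. For a random target $f$, the expectation of $\langle v_f,v_{f'}\rangle_\sigma^2$ equals the expected product of $\psi$ on two examples. By the claim,
$$\mathbf E_f\langle v_f,v_{f'}\rangle_\sigma^2\le32\xi.\tag{5}$$

Draw $M=\lfloor\Lambda^{1/6}\rfloor$ independent random targets. Choose a net of at most $5nM$ points in $Z$ such that every point of $Z$ is within $1/(4nM)$ of the net. By (5) and a union bound, all inner products between different targets at net points have magnitude at most $1/M$, except with probability $O(n\xi M^5)=o(1)$. With probability $1-o(1)$, all the targets also satisfy (4) and have distinct strings $u$. Fix such an outcome $f_1,\dots,f_M$ as our class. Proposition 13 identifies its members exactly.

Changing $\sigma$ by $\Delta$ changes the law of a pair by at most $n\Delta/2$ in total variation. It therefore changes each inner product by at most $4n\Delta$. So at every $\sigma\in Z$, and hence under every distribution $\mu$ on $Z$, the Gram matrix of the $v_{f_k}$ has diagonal entries at most 4 and other entries of magnitude at most $2/M$. Its largest eigenvalue is at most 6.

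By (1), the value of a query on $f_k$ is
$$\mathbf E_\mu[\phi_0+\phi_3C]+\langle(\phi_1,\phi_2,\phi_3),v_{f_k}\rangle_\mu.$$
The squares of the second terms sum over $k$ to at most 6. The first term is therefore a valid answer for all but $6/\tau^2$ of the targets.

Let the oracle give that answer whenever it is valid, and fix the learner's coins. All but $6q/\tau^2$ targets then produce the same run and the same hypothesis $h$. The eigenvalue bound applied to $(h(X),0,0)$ shows that $\mathbf E[f_kh]\ge\tau$ for at most $6/\tau^2$ targets. Averaging over the coins, the success probability on a uniformly chosen target is at most $6(q+1)/(\tau^2M)$. Hence $(q+1)/\tau^2\ge M/9$, and Claim 14 completes the proof. $\square$

## 5.3 General efficient learners

**Proof of Theorem 4:** The assumption gives a pseudorandom function family $\{g_u\}$, which no polynomial size oracle circuit distinguishes from a random function with non-negligible advantage [6, 7]. Put $\mathcal C_\rho=\mathcal C_\rho[g]$. Proposition 13 gives the learner at correlation $\rho$.

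Suppose $\omega>0$. Apply Lemma 7(ii) in dimension $d$, with $K=1$ and $\gamma=1/(100n)$. Averaging $K'$ over the automorphisms of the cube preserves its guarantee. We may therefore assume that $K'$ depends only on Hamming distance, so it is a table of $d+1$ polynomially bounded numbers. The law of a $d$-bit $\sigma$-pair is a polynomial of degree at most $d$ in $\sigma$. By Carathéodory's theorem, $\nu$ can be replaced by a distribution on at most $d+1$ points of $Z$ with the same pair law. Give these points, their weights and the table to the learner as advice, rounding the weights and table entries to $n$ binary places.

To obtain an example of $F_k$, the learner draws $\sigma$ from this distribution and requests $\sigma$-pairs until both addresses equal $w_k$. This takes at most $16n^4$ requests in expectation. With polynomially many requests it estimates every $\mathrm{Stab}_\rho(F_k)$ within $3\gamma<1/(16n)$, with high probability. It then recovers $u$ from (4).

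Now suppose $\omega=0$, and run a polynomial time learner on a random target. Consider the event that its hypothesis agrees with $g_u$ at a fresh input with a non-special address. By Lemma 12 and Claim 14, substituting the blank oracle changes the probability of this event negligibly.

The blank oracle is described by a table of $d+1$ correlations. Up to negligible rounding error, the resulting experiment is therefore a polynomial size circuit with oracle access to $g_u$. Replacing $g_u$ by a random function again changes the probability negligibly. The fresh string has been queried before only with exponentially small probability, so the event now has probability $1/2$ up to a negligible term.

Special inputs have total weight at most $1/n$, so the expected error is at least $\frac12-\frac1{2n}$ minus a negligible term. The random target lies outside $\mathcal C_\rho$ with negligible probability. Thus for large $n$ some member of the class forces expected error at least $\frac12-\frac1n$. $\square$

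**Proof of Corollary 5:** For distinct $\rho,\sigma\in(0,1)$, apply Theorems 3(b) and 4 with $Z=\{\sigma\}$, and then exchange $\rho$ and $\sigma$.

For the last assertion use $\mathcal C_{1/3}\cup\mathcal C_{2/3}$. A random walk simulates both correlations [3, Proposition 10]. We can therefore run both learners and keep the hypothesis with smaller empirical error, obtaining error $O(1/n)$.

Conversely, a learner that achieves error $1/3$ can be repeated and tested to achieve expected error at most $0.4$. For each constant $\sigma\in[0,1)$, Theorem 4 rules this out on at least one of the two classes. Correlation 1 is simulated by correlation 0, by repeating the first point of each pair. $\square$

# 6 Discussion

## 6.1 Consequences for the DNF algorithm

The algorithm of [3] works at every constant correlation because it can use the Fourier sums for whichever correlation it is given. Theorem 2 shows that this freedom matters. The sums for one correlation cannot in general be estimated from polynomially many pairs of another, however close the two constants are. Likewise, the simulation in [3, Proposition 10] cannot start from a fixed compact set $Z\subset[0,1)$ of capacity zero, unless $Z$ already contains the desired correlation.

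## 6.2 Questions for further work

For noiseless decision problems, we have located the exponent only between $1/\omega$ and $2/\omega$. The loss occurs in Lemma 8, at label patterns of very small probability. It would be interesting to know whether such patterns can make the exponent exceed $1/\omega$.

We also do not know whether the statistical query separation of Theorem 3(b) can be realized by polynomial size circuits. One route would be an efficiently computable substitute for the Gaussian fields of Section 4.

## References

[1] P. Awasthi, V. Feldman, and V. Kanade. Learning using local membership queries. In *Conference on Learning Theory*, 2013.

[2] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Symposium on Theory of Computing*, 1994.

[3] N. Bshouty, E. Mossel, R. O'Donnell, and R. Servedio. Learning DNF from random walks. In *Symposium on Foundations of Computer Science*, 2003.

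[4] A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 16, 2020.

[5] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

[6] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33, 1986.

[7] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28, 1999.

[8] J. Jackson and K. Wimmer. New results for random walk learning. *Journal of Machine Learning Research*, 15, 2014.

[9] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

[10] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

[11] P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

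[12] J. Patarin. The "coefficients H" technique. In *Selected Areas in Cryptography*, 2008.

[13] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *Conference on Learning Theory*, 2017.

[14] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Symposium on Discrete Algorithms*, 2012.

[16] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[17] S. Roch. On learning thresholds of parities and unions of rectangles in random walk models. *Random Structures and Algorithms*, 31, 2007.

[18] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 60, 2020.

# A Proof of Lemma 9

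We first find a Blaschke product that is small on $Z$ compared with its value at $\rho$.

Let $K$ be the closed $\epsilon$-neighborhood of $Z$ in the plane. For small $\epsilon$ it lies in the open unit disc and misses $\rho$. Let $p(z)$ be the probability that Brownian motion from $z$ visits $K$ at a positive time before reaching the circle. Then $p=1$ on $Z$.

The path up to its exit time is compact, so it meets every neighborhood of $Z$ only if it meets $Z$. Hence $p(\rho)$ decreases to $\omega$ as $\epsilon\to0$. Fix $\epsilon$ and $c$ with $a\,p(\rho)<c<1$, and write $p(z)=\int G(z,w)\,d\mu(w)$ using the equilibrium measure of $K$.

The functions $\int\min(G(z,w),H)\,d\mu(w)$ are continuous on $Z$ and increase to 1 as $H\to\infty$. By Dini's theorem, one of them exceeds $c$ throughout $Z$. For that $H$, the kernel $\min(G,H)$ is uniformly continuous on $Z\times K$, and $G(\rho,\cdot)$ is uniformly continuous on $K$. We can therefore replace $\mu$ by a finitely supported measure with rational weights while preserving both strict inequalities. This gives points $z_1,\dots,z_k\in K$, with repetitions allowed, and a positive integer $Q$ such that
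$$\sum_iG(z,z_i)>Qc\quad(z\in Z),\qquad a\sum_iG(\rho,z_i)<Qc.$$

Put $h(z)=\prod_i(z-z_i)/(1-\bar z_iz)$. Since $-\log|h(z)|=\sum_iG(z,z_i)$, we obtain
$$\max_Z|h|<|h(\rho)|^a.$$

It remains to arrange the conditions on the coefficients. Put $h_1(z)=c_1h(z)\overline{h(\bar z)}$, with $c_1<1$ so close to 1 that $\max_Zh_1<h_1(\rho)^a$. This function has real Taylor coefficients and is nonnegative on $[-1,1]$. It is holomorphic near the closed unit disc and has modulus at most $c_1$ on that disc. So for some $R>1$ it is holomorphic, with modulus at most 1, on $|z|\le R$.

By Cauchy's estimate, the coefficients of any power $h_1^r$ have absolute sum at most $R/(R-1)$. Thus
$$P(z)=(1-1/R)\,z^2h_1(z)^r$$
has absolute coefficient sum at most 1, vanishes at zero, and is nonnegative on $[-1,1]$. The inequality for $h_1$ is strict, so for a large integer $r$ we have $\max_ZP<P(\rho)^a$. Choose $\lambda\in(0,P(\rho))$ with $\max_ZP<\lambda^a$. Continuity gives the required bounds for all sufficiently small $\eta$. $\square$
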